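\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{AS}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A One-Step Stability Proof for Content Distribution over
Multiple Multicast Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng, Cho and Xia studied a multicast scheme in which each regulated
source sends its packets along a tree whose cost, measured by virtual
queues, is within a factor $\gamma$ of the minimum. Links serve packets
with smaller hop counts first, and arrivals have fixed conditional means
and bounded conditional second moments. They proved that the network is
stable, with bounded link queues, at all rates strictly inside
$1/\gamma$ times the throughput region. We give a simpler,
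self-contained proof of this theorem. The existing argument bounds the
arrivals on every time interval, applies the Loynes formula, and inducts
on the hop count. We replace these three steps by one inequality between
consecutive time slots. Under the same priority rule and arrival
assumptions, this inequality also shows that their randomized scheme
keeps the time-averaged expected real queues finite at all rates
strictly inside the full throughput region.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A content distribution network can raise its throughput by spreading the
chunks of a file over many multicast trees, including trees that pass
through nodes with no interest in the file. Zheng, Cho and Xia
\cite{ZCX} call this technique {\em universal swarming}. Their
algorithms avoid keeping a queue for every tree. Each link maintains a
counter, called its virtual queue, which is charged as soon as a source
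chooses a tree containing the link. The sources treat the counters as
link costs and look for cheap trees.

The main result of \cite{ZCX} (Theorems 5 and 6 there) concerns
regulated sources that use a $\gamma$-approximate min-cost tree on every
time slot, and links that give priority to smaller hop counts. If the
arrival rates are strictly inside $1/\gamma$ times the throughput
region, the link queues are bounded on every sample path. With a moment
assumption on the arrivals, the whole network is stable.

Routine drift estimates handle the regulators and the virtual queues.
The difficulty lies in the real queues. Consider a link $f$ of capacity
1 followed by a link $e$ of capacity 2, and release $2N$ packets along
this path at once. After $N$ slots the virtual queue of $e$ is empty,
yet at least $N$ packets have still to cross $e$. The counter assumed
that $e$ was busy, while in fact $e$ was waiting for $f$. One must show
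that such lost service cannot accumulate, even when the trees in use
make the links wait for each other in cycles.

The proof in \cite{ZCX} does this in three steps. It first turns the
bound on the virtual queues into a bound on the releases during every
time interval. It then estimates the arrivals at an internal link during
an interval and inserts the estimate in the Loynes formula. Finally, it
inducts on the hop count, each stage using a bound for all times from
the stage before. The later sample-path proofs that we know of follow
the same plan (see Section \ref{sec:related}).

Our proof looks at a single time slot. Instead of the packets waiting at
a link, we count the released packets that have {\em yet to cross} it,
wherever they are. This count is charged at the same moment as the
virtual queue, so new packets never increase its excess over the virtual
queue. If the link is busy, the excess does not grow. If it is not, the
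remaining packets are upstream, at a smaller hop count. Weighting the
excesses geometrically by hop count and taking their maximum gives one
number $\Psi(k)$, and the two cases yield
\begin{equation}
\label{eq:key}
\Psi(k+1)\le\max\{\Psi(k),\,Z(k)\},
\end{equation}
where $Z(k)$ is the total virtual backlog plus the largest link
capacity. Boundedness of the real queues follows at once. The complete
proof, including the two drift estimates omitted in \cite{ZCX}, is in
Section \ref{sec:analysis}. It uses no result from other papers.

The same calculation applies to the second, randomized, scheme of
\cite{ZCX}, for which stability of the real queues was left open. We
prove that they are strongly stable strictly inside the full throughput
region, under the same moment assumption, provided that hop-count
priority is used for this scheme too. The main proof does not depend on
this addition.

Section \ref{sec:model} sets up the model. Sections \ref{sec:approx} and
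\ref{sec:random} treat the two schemes. Earlier work is reviewed in
Section \ref{sec:related}, and Section \ref{sec:conclusion} concludes.

\section{Problem Description}
\label{sec:model}

We use the model of \cite{ZCX}. The network is a finite directed graph
$G=(V,E)$, and time slots are numbered $k=0,1,\dots$. Link $e$ can send
$c_e>0$ packets per slot. Let $\bar c=\max_e c_e$, and let $d$ be the
largest in-degree of a node. Each source $s$ in a finite set $S$ has a
nonempty set $T_s$ of directed trees that are rooted at $s$ and reach
all of its receivers. Traffic is divisible, so numbers of packets need
not be integers. The initial state is fixed and finite, but otherwise
arbitrary.

On slot $k$, $A_s(k)\ge0$ packets arrive at source $s$. The system state
$x(k)$ includes the regulator queues in the first scheme, and the
virtual queues and selected trees in the second.

\begin{assumption}
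\label{as:arrivals}
There is $K_1<\infty$ such that $\Ex[A_s(k)\mid x(k)]=\lambda_s$ and
$\Ex[A_s(k)^2\mid x(k)]\le K_1$ for all $s$ and $k$.
\end{assumption}

\begin{definition}
\label{def:stable}
A queue $\{y(k)\}$ is {\em stable} if
\[
\lim_{M\to\infty}\ \limsup_{K\to\infty}\frac1K\sum_{k<K}P\{y(k)>M\}=0,
\]
and {\em strongly stable} if
$\limsup_{K\to\infty}\frac1K\sum_{k<K}\Ex\,y(k)<\infty$. The network is
stable when all of its queues are.
\end{definition}

A bounded queue is strongly stable, and a strongly stable queue is
stable by Markov's inequality.

\subsection{Throughput Region}

The throughput region $\Lambda$ consists of the rate vectors that can be
split among the trees without exceeding any link capacity. For
$\gamma\ge1$, we say that $\lambda$ is {\em strictly inside}
$\frac1\gamma\Lambda$ if there are $\epsilon_0>0$ and weights
$\alpha_t\ge0$, with $\sum_{t\in T_s}\alpha_t=1$ for each $s$, such that
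\begin{equation}
\label{eq:inside}
\sum_{s\in S}\ \sum_{t\in T_s:\,e\in t}\alpha_t\lambda_s
\le\frac{c_e}{\gamma}-\epsilon_0,\qquad e\in E.
\end{equation}
Given link costs $q\ge0$, write $C(t,q)=\sum_{e\in t}q_e$ and
$C_s(q)=\min_{t\in T_s}C(t,q)$. Multiply (\ref{eq:inside}) by $q_e$ and
sum over $e$. Since a minimum is at most an average,
\begin{equation}
\label{eq:dual}
\sum_{s\in S}\lambda_sC_s(q)\le\frac{q\cdot c}{\gamma}-\epsilon_0\|q\|_1 .
\end{equation}

\subsection{Time Sharing of Trees and Packet Forwarding}

On slot $k$, source $s$ selects a tree $t_s(k)\in T_s$ and releases some
packets on it. A packet keeps its tree. On release, it is queued at the
links of the tree that leave the root. On crossing a link, it is copied
to the queues of that link's children in the tree. Let $Q_e(k)$ be the
real queue at link $e$ at the start of slot $k$.

The {\em hop count} of a packet at a link $e$ of its tree is the number
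of links on the tree path from the root up to and including $e$. Let
$H\le|V|-1$ be the largest possible hop count.

\begin{assumption}
\label{as:priority}
Each link is work conserving and serves its packets in increasing order
of hop count. Ties are broken arbitrarily.
\end{assumption}

We use AS \ref{as:priority} only through the following alternative. For
every $e$, $h$ and $k$, during slot $k$ link $e$ either
\begin{itemize}
\item[(a)] sends $c_e$ packets of hop count at most $h$, or
\item[(b)] sends all packets of hop count at most $h$ that were in its
queue at the start of the slot.
\end{itemize}
This holds whether or not a packet may leave a queue on the slot in
which it joins it.

\section{Regulated Sources and $\gamma$-Approximate Tree Scheduling}
\label{sec:approx}

Throughout this section, $\lambda$ is strictly inside
$\frac1\gamma\Lambda$. As in \cite{ZCX}, fix $\epsilon_1$ with
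$0<|S|\epsilon_1<\epsilon_0$, and put $\mu_s=\lambda_s+\epsilon_1$.

\subsection{Regulation, Signaling and Tree Selection}

Packets arriving at $s$ first enter a regulator queue $p_s$, which
releases $\min\{p_s(k),\mu_s\}$ packets on slot $k$. Thus
\begin{equation}
\label{eq:p}
p_s(k+1)=[p_s(k)-\mu_s]_++A_s(k).
\end{equation}
The source signals the rate $\mu_s$ to every link of $t_s(k)$, and the
virtual queues follow
\begin{equation}
\label{eq:q}
q_e(k+1)=[q_e(k)+a_e(k)-c_e]_+,\qquad
a_e(k)=\sum_{s:\,e\in t_s(k)}\mu_s .
\end{equation}
In particular, at most $a_e(k)$ of the packets released on slot $k$ have
$e$ in their tree. The trees may be chosen in any way, possibly at
random, subject to
\begin{equation}
\label{eq:select}
C(t_s(k),q(k))\le\gamma\,C_s(q(k)),\qquad s\in S.
\end{equation}

\subsection{Stability Analysis}
\label{sec:analysis}

\subsubsection{Stability of the Regulators}

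\begin{lemma}
\label{lem:p}
Under AS \ref{as:arrivals}, every regulator queue is strongly stable.
\end{lemma}

\begin{proof}
By (\ref{eq:p}),
$p_s(k+1)^2\le(p_s(k)-\mu_s)^2+2p_s(k)A_s(k)+A_s(k)^2$. Hence
\[
\Ex\,p_s(k+1)^2\le\Ex\,p_s(k)^2-2\epsilon_1\Ex\,p_s(k)+\mu_s^2+K_1 .
\]
Sum over $k<K$ and divide by $2\epsilon_1K$.
\end{proof}

\subsubsection{Stability of the Virtual Queues}

\begin{lemma}
\label{lem:q}
There is a constant $R$ such that $\|q(k)\|_2\le R$ for all $k$, on
every sample path.
\end{lemma}

\begin{proof}
Write $q=q(k)$, $a=a(k)$ and
$\epsilon=\gamma(\epsilon_0-|S|\epsilon_1)>0$. By (\ref{eq:select}),
(\ref{eq:dual}) and $C_s(q)\le\|q\|_1$,
\[
q\cdot a\le\gamma\sum_s(\lambda_s+\epsilon_1)C_s(q)
\le q\cdot c-\epsilon\|q\|_1 .
\]
With $B=|E|(\bar c+\sum_s\mu_s)^2$, it follows that
\[
\|q(k+1)\|_2^2\le\|q+a-c\|_2^2\le\|q\|_2^2-2\epsilon\|q\|_1+B .
\]
If $\|q\|_1\ge B/(2\epsilon)$, the norm does not increase. Otherwise the
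right side is at most $B^2/(4\epsilon^2)+B$. So we may take
$R^2=\max\{\|q(0)\|_2^2,\ B^2/(4\epsilon^2)+B\}$.
\end{proof}

\subsubsection{Stability of the Real Queues}

Say that a released packet {\em owes} link $e$ if $e$ is in its tree and
it has not yet crossed $e$. Let $W_{e,h}(k)$ be the number of packets
that owe $e$ at the start of slot $k$ and whose hop count at $e$ is at
most $h$. Then $W_{e,0}(k)=0$ and $Q_e(k)\le W_{e,H}(k)$.

Put $\beta=d+1$, and let $\Psi(k)$ be the least nonnegative number such
that
\begin{equation}
\label{eq:psi}
W_{e,h}(k)\le q_e(k)+\beta^h\Psi(k)
\qquad\text{for all } e\in E,\ 0\le h\le H.
\end{equation}
Finally, let $Z(k)=\bar c+\|q(k)\|_1$ and $Y(k)=\max\{\Psi(k),Z(k)\}$.

\begin{lemma}
\label{lem:step}
Suppose that AS \ref{as:priority} holds and that, for each $e$, at most
$a_e(k)$ of the packets released on slot $k$ have $e$ in their tree.
Then, for all $e\in E$ and $1\le h\le H$,
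\begin{equation}
\label{eq:step}
W_{e,h}(k+1)\le q_e(k)+a_e(k)-c_e+\beta^hY(k).
\end{equation}
\end{lemma}

\begin{proof}
In case (a), $W_{e,h}(k+1)\le W_{e,h}(k)+a_e(k)-c_e$, and
(\ref{eq:psi}) gives the claim.

In case (b), a packet counted in $W_{e,h}(k+1)$ was either released on
slot $k$, or was released earlier and had not reached the queue of $e$
at the start of that slot. A packet of the second kind still owed the
parent $f$ of $e$ in its tree, and its hop count at $f$ is at most
$h-1$. At most $d$ links $f$ enter the tail of $e$. Summing
(\ref{eq:psi}) over these links,
\[
W_{e,h}(k+1)\le a_e(k)+\sum_fW_{f,h-1}(k)
\le a_e(k)+\|q(k)\|_1+d\beta^{h-1}Y(k).
\]
Since $\|q(k)\|_1\le Z(k)-c_e\le\beta^{h-1}Y(k)-c_e$, the right side is
at most $a_e(k)-c_e+\beta^hY(k)$.
\end{proof}

\begin{theorem}[Theorems 5 and 6 of \cite{ZCX}]
\label{thm:main}
Let $\gamma\ge1$, let $\lambda$ be strictly inside
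$\frac1\gamma\Lambda$, and let $0<|S|\epsilon_1<\epsilon_0$. Under AS
\ref{as:priority}, the scheme (\ref{eq:p})--(\ref{eq:select}) satisfies,
on every sample path and for all $e$ and $k$,
\[
q_e(k)\le R,\qquad
Q_e(k)\le R+(d+1)^H\max\bigl\{\Psi(0),\ \bar c+\sqrt{|E|}\,R\bigr\},
\]
where $R$ is the constant of Lemma \ref{lem:q}. If AS \ref{as:arrivals}
also holds, the network is stable.
\end{theorem}

\begin{proof}
By (\ref{eq:q}), the right side of (\ref{eq:step}) is at most
$q_e(k+1)+\beta^hY(k)$. Hence $\Psi(k+1)\le Y(k)$, which is
(\ref{eq:key}). Lemma \ref{lem:q} gives $q_e(k)\le R$ and
$Z(k)\le\bar c+\sqrt{|E|}\,R$, so $\Psi(k)$ never exceeds
$\max\{\Psi(0),\bar c+\sqrt{|E|}\,R\}$. Now use (\ref{eq:psi}) with
$h=H$. The only other queues are the regulators, which are stable by
Lemma \ref{lem:p}.
\end{proof}

\section{Randomized Tree Scheduling}
\label{sec:random}

In this section, $\lambda$ is strictly inside $\Lambda$, so
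(\ref{eq:inside}) and (\ref{eq:dual}) hold with $\gamma=1$. Fix
$0<\epsilon_2<\epsilon_0$, and note that $c_e\ge\epsilon_0$ for all $e$.

\subsection{Signaling and Tree Selection}

The second scheme of \cite{ZCX} has no regulators. Source $s$ releases
and signals its $A_s(k)$ new packets, and the virtual queues are served
slightly below capacity:
\begin{equation}
\label{eq:qrand}
q_e(k+1)=[q_e(k)+a_e(k)-c_e+\epsilon_2]_+,\qquad
a_e(k)=\sum_{s:\,e\in t_s(k)}A_s(k).
\end{equation}
On each slot $k\ge1$, source $s$ draws a random tree $\hat t_s(k)$ and
lets $t_s(k)$ be the cheaper of $\hat t_s(k)$ and $t_s(k-1)$ under the
costs $q(k)$. For some fixed $\delta>0$, the draws satisfy
\begin{equation}
\label{eq:pick}
P\bigl\{C(\hat t_s(k),q(k))=C_s(q(k))\ \text{for all } s
\bigm| q(k),\,t(k-1)\bigr\}\ge\delta .
\end{equation}
The conditioning is not displayed in \cite{ZCX}. We read the requirement
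there as holding in every state, as is usual for pick-and-compare
algorithms \cite{Tassiulas}.

\subsection{Stability Analysis}

\subsubsection{Stability of the Virtual Queues}

The first lemma implies Theorem 10 of \cite{ZCX}.

\begin{lemma}
\label{lem:qrand}
Under AS \ref{as:arrivals} and (\ref{eq:pick}), the virtual queues
(\ref{eq:qrand}) are strongly stable.
\end{lemma}

\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\subsubsection{Stability of the Real Queues}

Define $W$, $\Psi$, $Z$ and $Y$ as before, using the virtual queues
(\ref{eq:qrand}). The proof of Lemma \ref{lem:step} did not use the
update rule for $q$, so (\ref{eq:step}) still holds. The spare capacity
$\epsilon_2$ now makes $\Psi$ decrease whenever it is at least $Z$.

\begin{lemma}
\label{lem:average}
Let $\kappa=\epsilon_2\beta^{-H}$. Under AS \ref{as:priority}, on every
sample path and for every $K$,
\[
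\kappa\sum_{k<K}\Psi(k)\le\Psi(0)^2+4\bar c\sum_{k<K}Z(k).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\begin{theorem}
\label{thm:random}
Let $\lambda$ be strictly inside $\Lambda$ and let
$0<\epsilon_2<\epsilon_0$. Under AS \ref{as:arrivals}, AS
\ref{as:priority} and (\ref{eq:pick}), the randomized scheme makes all
virtual and real queues strongly stable.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:qrand}, the time averages of $\Ex Z(k)$ are bounded.
By Lemma \ref{lem:average}, so are those of $\Ex\Psi(k)$. Finally,
$Q_e(k)\le q_e(k)+\beta^H\Psi(k)$.
\end{proof}

\section{Related Work}
\label{sec:related}

The model, both schemes and the statement of Theorem \ref{thm:main} are
due to Zheng, Cho and Xia \cite{ZCX}. Lemmas \ref{lem:p} and \ref{lem:q}
are standard quadratic drift arguments \cite{TE,Neely}. The loss of a
factor $\gamma$ under approximate scheduling was analyzed for wireless
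networks by Lin and Shroff \cite{LS}.

Priority to small hop counts is known in adversarial queueing theory as
nearest-to-source or nearest-to-origin scheduling. Andrews {\em et al.}
\cite{Andrews} proved it stable at loads below one, and Gamarnik
\cite{Gamarnik} at load one. Sinha and Modiano \cite{SM} extended
Gamarnik's argument to multicast traffic routed by virtual queues, and
obtained rate stability of the real queues from an interval bound on the
releases. Approximate Steiner trees are considered in that framework in
\cite{Zhang}. The recent work of Li {\em et al.} \cite{Li} on service
graphs again obtains rate stability by interval bounds, busy periods and
induction on the hop count. For fixed routes, Ji, Joo and Shroff
\cite{JJS} carry out a hop-by-hop induction on fluid limits. These last
four papers treat models that go beyond ours in other respects, such as
wireless interference or in-network computation. We share with the
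inductive proofs the observation that traffic which has not reached a
link is held at a smaller hop count. Our weights $\beta^h$ take the
place of their recursion on $h$.

Counting upstream work, and taking a maximum of linear functions as a
Lyapunov function, are familiar devices for multiclass queueing networks
\cite{DW,DM,CY}. Dieker and Shin \cite{DS} construct quadratic Lyapunov
functions for a randomized policy that favors the least-routed jobs.
What we add is the subtraction of the virtual queue in (\ref{eq:psi}).
It removes the arrivals from the comparison, so Lemma \ref{lem:step}
needs neither a load condition nor any information on how the trees are
chosen.

The pick-and-compare method is due to Tassiulas \cite{Tassiulas}. Our
proof of Lemma \ref{lem:qrand} follows the known approach of bounding
the expected gap from the optimal weight, used for switches in
\cite{SK}.

\section{Conclusions and Discussions}
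\label{sec:conclusion}

Under hop-count priority, the passage from virtual to real queues
reduces to inequality (\ref{eq:step}), whose proof has two cases and
involves one time slot. For the $\gamma$-approximation scheme, it
recovers the theorem of \cite{ZCX} in full, from any initial state. For
the randomized scheme, it gives strong stability of the real queues
without assuming independent or identically distributed arrivals. This
settles the question left open in \cite{ZCX} when the links use
hop-count priority. We make no claim about other queueing disciplines,
such as first-in first-out.

\appendices
\section{Proofs for the Randomized Scheme}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:qrand}}

Let $\bar\lambda=\sum_s\lambda_s$, and define the cost gap
\[
\Delta(k)=\sum_s\lambda_s\bigl(C(t_s(k),q(k))-C_s(q(k))\bigr)\ge0 .
\]
For $k\ge1$, let $\Delta'(k)$ be the same sum with $t_s(k-1)$ in place
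of $t_s(k)$. The comparison step gives $\Delta(k)\le\Delta'(k)$, and
$\Delta(k)=0$ on the event in (\ref{eq:pick}). Since $\Delta'(k)$ is a
function of $q(k)$ and $t(k-1)$,
\[
\Ex\Delta(k)\le(1-\delta)\,\Ex\Delta'(k).
\]
When the costs change from $q(k-1)$ to $q(k)$, the difference between
the costs of any two trees changes by at most $\|q(k)-q(k-1)\|_1$.
Apply this to $t_s(k-1)$ and a min-cost tree for $q(k)$ to get
\[
\Delta'(k)\le\Delta(k-1)+\bar\lambda\,\|q(k)-q(k-1)\|_1 .
\]
By (\ref{eq:qrand}), the last term has mean at most
$b=\bar\lambda|E|(\bar\lambda+\bar c)$. Therefore
$\Ex\Delta(k)\le(1-\delta)(\Ex\Delta(k-1)+b)$, and so
$\Ex\Delta(k)\le D$ for all $k$, where $D=\max\{\Delta(0),b/\delta\}$.

Next, AS \ref{as:arrivals} and (\ref{eq:dual}) give
\[
\Ex[q(k)\cdot a(k)\mid x(k)]=\Delta(k)+\sum_s\lambda_sC_s(q(k))
\le\Delta(k)+q(k)\cdot c-\epsilon_0\|q(k)\|_1 .
\]
Also, $\Ex(a_e(k)-c_e+\epsilon_2)^2\le|S|^2K_1+\bar c^{\,2}$. Squaring
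(\ref{eq:qrand}) and summing over $e$, we obtain
\[
\Ex\|q(k+1)\|_2^2\le\Ex\|q(k)\|_2^2
-2(\epsilon_0-\epsilon_2)\,\Ex\|q(k)\|_1
+2D+|E|\bigl(|S|^2K_1+\bar c^{\,2}\bigr).
\]
Sum over $k<K$ and divide by $2(\epsilon_0-\epsilon_2)K$.
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:average}}

Note that $\kappa\le\epsilon_2<\bar c\le Z(k)$. By (\ref{eq:qrand}),
\begin{equation}
\label{eq:slack}
q_e(k)+a_e(k)-c_e\le q_e(k+1)-\epsilon_2 .
\end{equation}
Inserting this in (\ref{eq:step}) gives
$W_{e,h}(k+1)\le q_e(k+1)+\beta^h(Y(k)-\kappa)$. Inserting it, together
with (\ref{eq:psi}), in the trivial bound
$W_{e,h}(k+1)\le W_{e,h}(k)+a_e(k)$ gives
$W_{e,h}(k+1)\le q_e(k+1)+\beta^h\Psi(k)+\bar c$. Hence
\[
\Psi(k+1)\le Y(k)-\kappa
\qquad\text{and}\qquad
\Psi(k+1)\le\Psi(k)+\bar c .
\]
If $\Psi(k)\ge Z(k)$, the first bound and $\Psi(k)\ge\kappa$ yield
$\Psi(k+1)^2\le\Psi(k)^2-\kappa\Psi(k)$. If $\Psi(k)<Z(k)$, the second
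yields $\Psi(k+1)^2\le\Psi(k)^2+3\bar cZ(k)$, and in this case
$\kappa\Psi(k)\le\bar cZ(k)$. In both cases,
\[
\Psi(k+1)^2\le\Psi(k)^2-\kappa\Psi(k)+4\bar cZ(k).
\]
Summing over $k<K$ completes the proof.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{ZCX}
X.~Zheng, C.~Cho, and Y.~Xia, ``Algorithms and stability analysis for
content distribution over multiple multicast trees,'' arXiv:1306.0334,
2013.

\bibitem{Tassiulas}
L.~Tassiulas, ``Linear complexity algorithms for maximum throughput in
radio networks and input queued switches,'' in {\em Proc. IEEE INFOCOM},
1998.

\bibitem{TE}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained
queueing systems and scheduling policies for maximum throughput in
multihop radio networks,'' {\em IEEE Trans. Automat. Control}, vol.~37,
1992.

\bibitem{Neely}
M.~J. Neely, {\em Stochastic Network Optimization with Application to
Communication and Queueing Systems}. Morgan \& Claypool, 2010.

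\bibitem{LS}
X.~Lin and N.~B. Shroff, ``The impact of imperfect scheduling on
cross-layer congestion control in wireless networks,'' {\em IEEE/ACM
Trans. Netw.}, vol.~14, 2006.

\bibitem{Andrews}
M.~Andrews, B.~Awerbuch, A.~Fern\'andez, T.~Leighton, Z.~Liu, and
J.~Kleinberg, ``Universal-stability results and performance bounds for
greedy contention-resolution protocols,'' {\em J. ACM}, vol.~48, 2001.

\bibitem{Gamarnik}
D.~Gamarnik, ``Stability of adaptive and nonadaptive packet routing
policies in adversarial queueing networks,'' {\em SIAM J. Comput.},
vol.~32, 2003.

\bibitem{SM}
A.~Sinha and E.~Modiano, ``Optimal control for generalized network-flow
problems,'' arXiv:1611.08641, 2016.

\bibitem{Zhang}
J.~Zhang, A.~Sinha, J.~Llorca, A.~Tulino, and E.~Modiano, ``Optimal
control of distributed computing networks with mixed-cast traffic
flows,'' arXiv:1805.10527, 2018.

\bibitem{Li}
P.~Li, J.~Zhang, J.~Llorca, X.~Fu, X.~Cheng, and C.~Chen,
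``Throughput-optimal control of distributed computing networks for
service DAGs,'' arXiv:2611.05007, 2026.

\bibitem{JJS}
B.~Ji, C.~Joo, and N.~B. Shroff, ``Throughput-optimal scheduling in
multi-hop wireless networks without per-flow information,''
arXiv:1101.4211, 2011.

\bibitem{DW}
J.~G. Dai and G.~Weiss, ``Stability and instability of fluid models for
reentrant lines,'' {\em Math. Oper. Res.}, vol.~21, 1996.

\bibitem{DM}
D.~Down and S.~P. Meyn, ``Piecewise linear test functions for stability
and instability of queueing networks,'' {\em Queueing Systems}, vol.~27,
1997.

\bibitem{CY}
H.~Chen and H.~Q. Ye, ``Piecewise linear Lyapunov function for the
stability of multiclass priority fluid networks,'' {\em IEEE Trans.
Automat. Control}, vol.~47, pp.~564--575, 2002.

\bibitem{DS}
A.~B. Dieker and J.~Shin, ``From local to global stability in stochastic
processing networks through quadratic Lyapunov functions,''
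arXiv:1210.0258, 2012.

\bibitem{SK}
D.~Shah and M.~Kopikare, ``Delay bounds for approximate maximum weight
matching algorithms for input queued switches,'' in {\em Proc. IEEE
INFOCOM}, 2002.

\end{thebibliography}

\end{document}
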